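\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Ai}{\mathrm{Ai}}
\newcommand{\Bi}{\mathrm{Bi}}
\newcommand{\Li}{\mathrm{Li}}
\newcommand{\fL}{\mathfrak{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\diag}{\operatorname{diag}}

\title{Complete short time expansion for the droplet KPZ equation:\\
generating function, branch point and height distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
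\maketitle

\begin{abstract}
Krajenbrink, Le Doussal and Prolhac formally expanded the generating function $Q_t(\sigma)$ of the droplet KPZ height up to order $t^3$ for $\sigma<1$. They conjectured the general term and predicted two terms of the logarithm of the height density. We prove the expansion to all orders. The conjectured form holds once a bound on the indices is dropped, but the conjectured integrality of the coefficients is false. We then carry the expansion through the singular point $\sigma=1$, and we obtain to all orders the exponentially small discontinuity of $Q_t$ along $0<\sigma<1$. Inverting the Laplace transform gives a complete short time expansion of the density $P(H,t)$, uniform on every half-line $H\ge -M$. This range contains the whole upper tail and the critical height $H_c=\log\zeta(3/2)$, across which all coefficients are analytic.
\end{abstract}

\tableofcontents

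\section{Introduction and main results}

\subsection{Overview}

At short time, the height $H(t)$ of the Kardar--Parisi--Zhang (KPZ) equation with droplet initial condition has Gaussian fluctuations of size $t^{1/4}$ \cite{ACQ}. Values of order one have probability roughly $e^{-\Phi(H)/\sqrt t}$. Le Doussal, Majumdar, Rosso and Schehr \cite{LMRS} predicted $\Phi$ from the exact formula for a generating function $Q_t(\sigma)$. Their saddle point reaches the branch point $\sigma=1$ at $H_c=\log\zeta(3/2)$, and they treated larger heights by passing to a second sheet of the polylogarithm. The same function was later found by inverse scattering \cite{KL}. Lin and Tsai \cite{LT} proved the large deviation principle. Tsai \cite{Tsai} proved the predicted formula for $\Phi$ under an assumption on the poles of certain reflection coefficients. These results, like the tail estimates of \cite{DG,GLT}, concern the exponential order.

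Krajenbrink, Le Doussal and Prolhac \cite{KLP} went further at a formal level. Their main result is the expansion of $\log Q_t(\sigma)$ up to order $t^3$ for $\sigma<1$, which they also gave for other linear statistics of the Airy point process. They conjectured the general term, and they predicted the $O(1)$ correction $\Phi_0(H)$ to the logarithm of the density, again by a change of sheet for $H>H_c$. See also \cite{LD} for an approach through the KP equation. The first two terms for linear statistics are a theorem of Basor and Widom \cite{BW}. The Riemann--Hilbert analyses \cite{CC,CCR,ChCR} deal with other regimes, mainly long times and $\sigma\to-\infty$.

Here we prove the expansion to all orders, extend it through $\sigma=1$, and deduce the complete expansion of the density below, at and above $H_c$. The change of sheet is explained by the proof: the second sheet describes the discontinuity of $Q_t$ across its cut.

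\subsection{The model}

Let $Z$ be the It\^o solution of $\partial_tZ=\partial_x^2Z+\sqrt2\,\dot{\mathcal W}Z$ with $Z(\cdot,0)=\delta_0$, where $\dot{\mathcal W}$ is space-time white noise. Put
\[
H(t)=\log\big(\sqrt{4\pi t}\,Z(0,t)\big)+\frac t{12},\qquad \hbar=t^{1/2},\qquad \epsilon=t^{1/6}.
\]
Let $\mathbf a_1>\mathbf a_2>\cdots$ be the Airy point process and $K_\Ai$ its kernel. Define
\[
Q_t[f]=\E\exp\sum_i f(t^{1/3}\mathbf a_i)=\det\Big(1+K_\Ai\,\big(e^{f(t^{1/3}\,\cdot)}-1\big)\Big).
\]
For $f_\sigma(x)=-\log(1-\sigma e^x)$ we write $Q_t(\sigma)=Q_t[f_\sigma]$. This function is holomorphic on $\C\setminus[0,\infty)$. By \cite{ACQ,BG},
\begin{equation}\label{KPZ}
\E\exp\Big(\frac{\sigma e^{H(t)}}{\sqrt{4\pi t}}\Big)=Q_t(\sigma)
\end{equation}
for $\sigma\le0$, and hence for $\re\sigma\le0$.

We call a smooth function $f:\R\to\C$ \emph{admissible} if the following hold for some $C>0$ and $0<\eta<1/2$:
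\begin{itemize}
\item $\re f(x)\le C(1+x)$ for $x\ge0$;
\item $f$ extends holomorphically to $\Omega=\{|x|<\eta\}\cup\{|\arg(-x)|<2\eta\}$, and $|f(x)|\le Ce^{-\eta|x|}$ on $\Omega$.
\end{itemize}
The functions $f_\sigma$ with $\sigma\notin[0,\infty)$ are admissible. So are their differences, which describe the trapped fermions of \cite{KLP}. Set
\begin{gather*}
\fL_{-1}=\frac1\pi\int_0^\infty\!\sqrt x\,f(-x)\,dx,\qquad
\fL_i=\int_\R\frac{dp}{2\pi}f^{(i)}(-p^2)\quad(i\ge0),\\
\hat f(v)=\int_\R\frac{dp}{2\pi}e^{ivp}f(-p^2),\qquad
\Psi_0=\frac12\int_0^\infty v\,\hat f(v)^2\,dv .
\end{gather*}
For $f=f_\sigma$ these quantities are holomorphic in $\sigma\notin[1,\infty)$, and as in \cite{KLP}
\begin{equation}\label{Lkpz}
\fL_i=\frac{\Li_{3/2-i}(\sigma)}{\sqrt{4\pi}},\qquad \Psi_0=\int_0^\sigma\fL_1(s)^2\,\frac{ds}s .
\end{equation}
To check the second formula, put $g=\sigma\partial_\sigma\hat f$. Integration by parts gives $v\hat f=-2g'$, so $\sigma\partial_\sigma\Psi_0=g(0)^2=\fL_1^2$.

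\subsection{Aim and main results}

All asymptotic statements refer to $t\to0$. A \emph{complete expansion} is an asymptotic expansion to all orders in nonnegative integer powers of $\hbar$.

\subsubsection{The generating function to all orders}

Let $\langle\tau_{d_1}\cdots\tau_{d_n}\rangle_q=\int_{\overline{\mathcal M}_{q,n}}\psi_1^{d_1}\cdots\psi_n^{d_n}$ be the Witten--Kontsevich intersection numbers. For $2q-2+n>0$ they are positive rationals when $\sum d_j=3q-3+n$, and zero otherwise. For $r\ge1$ define
\begin{equation}\label{Psir}
\Psi_r=\sum_{\substack{q\ge0,\ n\ge1\\2q-2+n=r}}\frac{2^{q-1+n}}{n!}\sum_{d_1,\dots,d_n\ge0}\langle\tau_{d_1}\cdots\tau_{d_n}\rangle_q\prod_{j=1}^n\fL_{d_j+1}.
\end{equation}
For example, $\Psi_1=\frac23\fL_1^3+\frac1{12}\fL_2$.

\begin{theorem}\label{thm:all}
For admissible $f$, every $N\ge1$ and a suitable branch of the logarithm,
\begin{equation}\label{main}
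\log Q_t[f]=\frac{\fL_{-1}}\hbar+\sum_{r=0}^{N-1}\Psi_r\hbar^r+O(\hbar^N).
\end{equation}
The estimate is uniform in $f$ for given $C$ and $\eta$. For $Q_t(\sigma)$ it is uniform on compact subsets of $\C\setminus[1,\infty)$, where for $0<\sigma<1$ one may take either boundary value $Q_t(\sigma\pm i0)$.
\end{theorem}

At the level of formal series, \eqref{Psir} follows from a formula of Okounkov \cite{Ok}, recalled below. The theorem supplies the error bound.

The conjecture of \cite[Section II\,C]{KLP} states that
\begin{equation}\label{conj}
\Psi_r=\sum_q\frac{2^{r+1-3q}}{(2q+1)!}\sum_{\mathbf n}\frac{c_{r,q}(\mathbf n)}{|\mathrm{Aut}\,\mathbf n|}\prod_j\frac{\fL_{n_j+1}}{n_j!}
\end{equation}
with positive integers $c_{r,q}(\mathbf n)$. Here $n_1\ge\dots\ge n_{r+2-2q}\ge0$ have sum $r-1+q$, and $|\mathrm{Aut}\,\mathbf n|$ is the product of the factorials of the multiplicities. The further restriction $n_1\le r+2$ printed there has to be dropped, since $\mathbf n=(10)$ contributes to $r=7$.

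\begin{theorem}\label{thm:conj}
Formula \eqref{conj} holds with the positive rational coefficients
\[
c_{r,q}(\mathbf n)=4^q\,(2q+1)!\,\Big(\prod_jn_j!\Big)\Big\langle\prod_j\tau_{n_j}\Big\rangle_q .
\]
They are not all integers. For every prime $p\ge5$, the denominator of
$c_{2p+1,\,p-1}\big(p-1,p-1,\frac{p+1}2,\frac{p+1}2,0\big)$
is divisible by $p$. In particular $c_{11,4}(4,4,3,3,0)\notin\mathbb Z$.
\end{theorem}

\subsubsection{The branch point and the cut}

The coefficients of \eqref{main} are singular at $\sigma=1$. Write $\sigma=e^{-y}$. Then
\[
\fL_{-1}=\frac23y^{3/2}+\phi(y),\qquad \phi(y)=\frac1{\sqrt{4\pi}}\sum_{k\ge0}\zeta\big(\tfrac52-k\big)\frac{(-y)^k}{k!}\quad(|y|<2\pi).
\]
For $y>0$, the quantities on the second sheet are
\[
\fL_i^*=\fL_i-(-\partial_y)^{i+1}\tfrac43y^{3/2},\qquad
\Psi_0^*=\Psi_0-\log(4y)+\frac{\sqrt y}\pi\int_\R\frac{\log(1-e^{-y-p^2})}{y+p^2}\,dp .
\]
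For $r\ge1$, let $\Psi_r^*$ be \eqref{Psir} with $\fL_i^*$ in place of $\fL_i$.

\begin{theorem}\label{thm:branch}
(a) For small $t$ there are functions $A(y,\hbar)$ and $B(y,\hbar)$, holomorphic in $|y|<2$, such that for $\sigma=e^{-y}$ with $\pm\im\sigma>0$,
\begin{equation}\label{airyform}
Q_t(\sigma)=e^{\phi(y)/\hbar}\Big[\hbar^{-1/6}A\;U_\pm(y\hbar^{-2/3})+\hbar^{1/6}B\;U_\pm'(y\hbar^{-2/3})\Big],\qquad U_\pm=\Bi\pm i\Ai .
\end{equation}
Both $A$ and $B$ have complete expansions with holomorphic coefficients, uniformly in $|y|\le1$. The leading coefficient of $A$ does not vanish at $y=0$.

(b) For every $y_0>0$ and $N\ge1$, uniformly in $y\ge y_0$,
\begin{equation}\label{disc}
Q_t(\sigma+i0)-Q_t(\sigma-i0)=i\exp\Big(\frac{\fL^*_{-1}}\hbar+\sum_{r=0}^{N-1}\Psi_r^*\hbar^r+O(\hbar^N)\Big).
\end{equation}
\end{theorem}

\subsubsection{The height distribution}

\begin{theorem}\label{thm:P}
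For small $t$, the height $H(t)$ has a continuous density $P(H,t)$. There are real-analytic functions $\Phi,\Phi_0,\Phi_1,\dots$ on $\R$ such that, for every $M$ and $N\ge1$, uniformly in $H\ge-M$,
\[
P(H,t)=t^{-1/4}\exp\Big(-\frac{\Phi(H)}{\sqrt t}+\sum_{j=0}^{N-1}\Phi_j(H)\,t^{j/2}+O(t^{N/2})\Big).
\]
For $H<H_c$ the first two functions are given, in terms of a parameter $\sigma<1$, by
\begin{equation}\label{param}
e^H=\frac{\sqrt{4\pi}\,\fL_0}\sigma,\qquad \Phi=\fL_0-\fL_{-1},\qquad
\Phi_0=\Psi_0+\frac12\log\frac{\fL_0^2}{2\pi|\fL_1-\fL_0|},
\end{equation}
extended by continuity to $\sigma=0$. For $H>H_c$ the same formulas hold with $0<\sigma<1$ and with $\fL_i^*,\Psi_0^*$ in place of $\fL_i,\Psi_0$.
\end{theorem}

This proves the predictions of \cite{LMRS,KLP}, with one correction. The additive constant $-\log(2\pi^{3/2})$ in the formula for $\Phi_0$ in the preprint \cite{KLP} should be $-\log(2\pi^{3/4})$. The corrected value normalises the Gaussian of variance $\sqrt{\pi t/2}$ at $H=0$.

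\subsection{Known results used below}\label{sec:known}

\emph{Okounkov's formula} \cite[Theorem 1 and Section 2.4]{Ok}. For $s_1,\dots,s_n>0$, the joint cumulant of the $n$ variables $\sum_i\exp(s_jt^{1/3}\mathbf a_i)$ equals
\begin{equation}\label{okounkov}
\prod_{j=1}^n\sqrt{\frac{s_j}\pi}\ \sum_{q\ge0}2^{q-1}\hbar^{2q-2+n}\mathcal F_q(s_1,\dots,s_n).
\end{equation}
Here $\mathcal F_q=\sum_{\mathbf d}\langle\tau_{d_1}\cdots\tau_{d_n}\rangle_q\prod s_j^{d_j}$, except that $\mathcal F_0(s)=s^{-2}$ and $\mathcal F_0(s_1,s_2)=(s_1+s_2)^{-1}$.

\medskip\noindent
\emph{Laplace's method.} Let $F_0$ be holomorphic near a segment. Suppose that $\re F_0$ is maximal on the segment at a single interior point, where $F_0'=0$ and the second derivative along the segment is negative. Let $F$ be close to $F_0$ on a neighbourhood of the segment, and let the amplitude $g$ be holomorphic there with a uniform complete expansion. Then $\int ge^{F/\hbar}$ equals $\hbar^{1/2}e^{F(z_c)/\hbar}$ times a complete expansion, where $z_c$ is the nearby critical point of $F$. The expansion is locally uniform in holomorphic parameters, and its coefficients are holomorphic in them. The first coefficient is a nonzero multiple of the leading amplitude at $z_c$. When $F=F_0$, the remainders in the expansion of $g$ need not be holomorphic.

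\section{A Fredholm determinant on three rays}

\subsection{Definition}

Let $\omega=e^{2\pi i/3}$. For $j=0,1,2$ put $u_j(a)=\omega^j\Ai(\omega^ja)$ and $\bu_j=(u_j,u_j')^{\mathsf T}$. Write $[\cdot,\cdot]$ for the determinant of two column vectors. Then
\[
\bu_0+\bu_1+\bu_2=0,\qquad [\bu_0,\bu_1]=[\bu_1,\bu_2]=[\bu_2,\bu_0]=\frac i{2\pi}.
\]
In the sector $V_j=\{|\arg(\omega^{-j}\xi)|<\pi/6\}$, the function $u_j(\xi^2)$ decays and is asymptotic to
\[
e_j(\xi)=\frac{\omega^j\,e^{-\frac23\xi^3}}{2\sqrt\pi\,(\omega^{-j}\xi)^{1/2}} .
\]
A \emph{tripod} $\Gamma$ is a union of three rays $\Gamma_j\subset V_j$, oriented away from $0$. The \emph{standard} tripod has $\Gamma_j=\omega^j\R_+$. Let $\Sigma_j$ be the image of $\Gamma_j$ under $a=\xi^2$, and let $\Sigma=\bigcup\Sigma_j$. With the principal root, $\xi=\sqrt a$ on $\Sigma_0$, while $\xi=-\sqrt a$ on the lower ray $\Sigma_1$ and on the upper ray $\Sigma_2$.

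Put $\bu=\bu_j$ on $\Sigma_j$. For a function $\rho$ on $\Gamma$ define
\[
\cT[\rho]=\det(1+Km)_\Sigma,\qquad K(a,b)=\frac{[\bu(a),\bu(b)]}{a-b},\qquad m(\xi^2)=\rho(\xi)-1 .
\]
After conjugation by $\xi e^{\frac23\xi^3}$, this is the Fredholm series for the following kernel and measure:
\[
k(\xi,\xi')=2\xi\xi'e^{\frac23(\xi^3+\xi'^3)}K(\xi^2,\xi'^2),\qquad
d\mu=(\rho(\xi)-1)\,e^{-\frac43\xi^3}\,\frac{d\xi}\xi .
\]
The relation $\bu_{j+1}(\omega^2a)=\diag(\omega,\omega^2)\bu_j(a)$ gives $k(\omega\xi,\omega\xi')=k(\xi,\xi')$.

On closed subsectors of the $V_j$ we have
\[
|k(\xi,\xi')|\le C\frac{|\xi\xi'|^{1/2}}{|\xi|+|\xi'|}\le C.
\]
For two points of $V_0$, this follows from $K_\Ai(a,b)=\int_0^\infty\Ai(a+s)\Ai(b+s)ds$ and the bound $|\Ai(\xi^2+s)|\le C|\xi|^{-1/2}e^{-\frac23\re\xi^3-cs|\xi|}$. For points of different sectors, $|\xi^2-\xi'^2|\ge c(|\xi|+|\xi'|)^2$, and the numerator of $K$ is at most $C(|\xi|+|\xi'|)|\xi\xi'|^{-1/2}e^{-\frac23\re(\xi^3+\xi'^3)}$.

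By Hadamard's inequality, $\cT$ is therefore an entire function of $\mu$ for the norm $\|\mu\|=\int(1+|\xi|)^2|d\mu|$. Cauchy's theorem, applied to each term of the series, shows that a ray can be rotated inside $V_j$ without changing $\cT$. This requires that $\rho$ be holomorphic with $\rho-1=O(|\xi|e^{C|\xi|^2})$ in the swept sector. We abbreviate
\[
T[\rho]=\cT[\rho(\epsilon\,\cdot)].
\]

\subsection{The associated Riemann--Hilbert problem}

The kernel $K$ is integrable in the sense of \cite{IIKS,Deift}. We recall the standard consequences, which also hold for the contour $\R$ with $\bu=\bu_0$. If the determinant is nonzero, put
\begin{equation}\label{R}
\bG=(1+Km)^{-1}\bu,\qquad R(a)=I-\int\frac{\bG(b)\,[\bu(b),\,\cdot\,]}{b-a}\,m(b)\,db .
\end{equation}
The resolvent kernel is then $[\bG(a),\bG(b)]/(a-b)$. With $+$ denoting the left side of the contour,
\begin{equation}\label{IIKS}
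R_\pm\bu=\bG,\qquad R_+=R_-\big(I-2\pi i\,m\,\bu[\bu,\cdot\,]\big),\qquad
\delta\log\det=\int[\bG',\bG]\,\delta m\,da .
\end{equation}
Suppose that $m$ is a Schwartz function on $\R$, or is smooth with compact support in $\Sigma\setminus\{0\}$. Then $R$ is smooth up to the contour, $R'$ is bounded, $R=I+O(1/a)$ and $\det R=1$.

List the four components of $\C\setminus(\Sigma\cup\R_-)$ counterclockwise from $\Sigma_0$, and define a matrix $S^0$ in them as
\[
(\bu_0,-\bu_2),\qquad(-\bu_1,-\bu_2),\qquad(-\bu_2,\bu_1),\qquad(\bu_0,\bu_1).
\]
With $J=\diag(1,-1)$, uniformly as $a\to\infty$,
\begin{equation}\label{S0}
S^0=\frac{a^{-J/4}}{2\sqrt\pi}\left[\begin{pmatrix}1&i\\-1&i\end{pmatrix}+O(|a|^{-3/2})\right]e^{-\frac23a^{3/2}J}.
\end{equation}
Let $E_{kl}$ be the matrix units, and orient $\R_-$ to the right. The jump \eqref{IIKS} on $\Sigma$ is equivalent to the following jumps of $S=RS^0$:
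\begin{equation}\label{jumps}
S_-^{-1}S_+=I+\rho E_{12}\ \text{ on }\Sigma_0,\qquad I-\rho E_{21}\ \text{ on }\Sigma_1\cup\Sigma_2,\qquad E_{12}-E_{21}\ \text{ on }\R_- .
\end{equation}

\subsection{Two exact identities}

For admissible $f$ and $z^2\in\Omega\cup\R_+$, define the odd function
\[
\ell(z)=\frac z\pi\int_\R\frac{f(z^2)-f(-p^2)}{z^2+p^2}\,dp .
\]
For $\re z\ge0$ it can be written as
\begin{equation}\label{D}
\ell(z)=f(z^2)-2D(z),\qquad D(z)=\int_0^\infty e^{-vz}\hat f(v)\,dv .
\end{equation}
Indeed, $D(z)=\frac z{2\pi}\int f(-p^2)(z^2+p^2)^{-1}dp$ when $\re z>0$. Since $\hat f$ is a Schwartz function, $D$ is bounded.

The function $\ell$ is holomorphic near $0$. To find its Taylor series, write the difference quotient as $\int_0^1f'(\theta z^2-(1-\theta)p^2)d\theta$, differentiate $d$ times in $z^2$ at $0$, and integrate over $p$. This gives $2\pi\fL_{d+1}\int_0^1\theta^d(1-\theta)^{-1/2}d\theta$, so
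\begin{equation}\label{taylor}
\ell(z)=\sum_{d\ge0}\frac{2^{d+2}\,\fL_{d+1}}{(2d+1)!!}z^{2d+1}
=4\sum_{d\ge0}\fL_{d+1}\int_0^z\frac{(z^2-v^2)^d}{d!}\,dv .
\end{equation}

\begin{proposition}\label{prop:exact}
Let $f$ be admissible, and take $\Gamma_0=\R_+$ and $\Gamma_{1,2}=e^{\pm i(\pi+\eta)/2}\R_+$. For every $t>0$,
\[
Q_t[f]=e^{\fL_{-1}/\hbar+\Psi_0}\;T[e^\ell].
\]
\end{proposition}

Let $b_\lambda(\xi)=(\lambda-\xi)/(\lambda+\xi)$, and let $W_j$ be the component of $\C\setminus(-\Gamma)$ that contains $V_j$.

\begin{proposition}\label{prop:sato}
If $\|\mu\|$ is small and $\lambda\in W_j$, then
\[
e_j(\lambda)\,\cT[\rho\,b_\lambda]=\cT[\rho]\,(R\bu_j)_1(\lambda^2),
\]
where the subscript $1$ denotes the first component.
\end{proposition}

Both identities are proved in Appendix \ref{app:id}. The first gives the exact remainder in the Basor--Widom theorem, as the Geronimo--Case--Borodin--Okounkov identity \cite{BO} does for Szeg\H o's theorem. The second is an analytic instance of Sato's formula for the wave function, and its proof is a Schlesinger transformation \cite{JM}. Bertola and Cafasso \cite{BC} used the problem \eqref{jumps}, with $\rho$ a product of factors $b_\lambda$, to study the Kontsevich integral.

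\section{Short time expansion of the generating function}

\subsection{Existence of the expansion}

\begin{lemma}\label{lem:exp}
There are universal polynomials $P_r$ in the Taylor coefficients of $\log\rho$ with the following property. Suppose that $\rho$ is holomorphic in $|z|<c$, that $\rho(0)=1$, and that $|\rho(z)|\le Ce^{C|z|^2}$ on this disc and on $\Gamma$. Then for every $N$,
\[
\log T[\rho]=\sum_{r=1}^{N-1}P_r\hbar^r+O(\hbar^N).
\]
The estimate is uniform for given $c$ and $C$ and for rays in closed subsectors of the $V_j$.
\end{lemma}

\begin{proof}
Write $\rho=\sum\rho_nz^n$. On $\Gamma$, the Taylor remainder of order $3N$ is $O(|z|^{3N}e^{C|z|^2})$. The measure attached to $\rho(\epsilon\,\cdot)$ is therefore
\[
\sum_{1\le n<3N}\rho_n\epsilon^n\,\xi^{n-1}e^{-\frac43\xi^3}d\xi
\]
up to an error of norm $O(\epsilon^{3N})$. Since $\log\cT$ is analytic near $\mu=0$, we obtain an expansion in powers of $\epsilon$. Its terms are multiples of
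\[
\prod_{i=1}^l\rho_{n_i}\epsilon^{n_i}\int_{\Gamma^l}\prod_{i=1}^lk(\xi_i,\xi_{i+1})\,\xi_i^{n_i-1}e^{-\frac43\xi_i^3}d\xi_i,\qquad \xi_{l+1}=\xi_1 .
\]
These integrals do not depend on $\Gamma$, so we take the standard tripod. The substitution $\xi_i\to\omega\xi_i$ shows that they vanish unless $3$ divides $\sum n_i$. Only powers of $\epsilon^3=\hbar$ remain.
\end{proof}

By Proposition \ref{prop:exact}, \eqref{D} and \eqref{taylor}, the expansion \eqref{main} holds with $\Psi_r$ replaced, for $r\ge1$, by a universal polynomial $P_r(\fL_1,\fL_2,\dots)$.

\subsection{The general term}

Let $g(x)=\sum_{s=1}^Lc_se^{sx}$ with real $c_s$. Let $\chi$ be a smooth cutoff, equal to $1$ for $x\le1$ and to $0$ for $x\ge2$. The functions $f=\beta\chi g$ are admissible, uniformly for complex $|\beta|\le1$. By Cauchy's formula in $\beta$, the $n$th cumulant of $\sum_i(\chi g)(t^{1/3}\mathbf a_i)$ has an expansion in $\hbar$. Its coefficient of $\hbar^r$, $r\ge1$, is $n!$ times the part of $P_r$ of degree $n$, evaluated at the $\fL_i$ of $g$.

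Removing $\chi$ changes the statistic only on the event $t^{1/3}\mathbf a_1>1$, which has probability $O(e^{-c/\hbar})$. By \eqref{okounkov}, every moment of either statistic is bounded by a power of $1/\hbar$. The Cauchy--Schwarz inequality then shows that the cumulants have the same expansion with and without $\chi$.

For $g$ we have $2\fL_{d+1}=\sum_sc_s\,s^d\sqrt{s/\pi}$. Multilinearity and \eqref{okounkov} now give $P_r=\Psi_r$ at these values. By the Vandermonde determinant, $(\fL_1,\dots,\fL_L)$ ranges over all of $\R^L$. Hence $P_r=\Psi_r$ as polynomials, and \eqref{main} is proved.

Collecting equal monomials in \eqref{Psir} gives \eqref{conj} with the stated coefficients. The failure of integrality is proved in Appendix \ref{app:int}.

\subsection{Application to KPZ}\label{sec:kpz}

For $f=f_\sigma$, formula \eqref{D} shows that $\rho_\sigma=e^\ell$ continues meromorphically, with
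\begin{equation}\label{rho}
\rho_\sigma(z)=\frac{e^{-2D(z)}}{1-\sigma e^{z^2}}\quad(\re z>0),\qquad
\rho_\sigma(z)=(1-\sigma e^{z^2})\,e^{2D(-z)}\quad(\re z<0).
\end{equation}
There is no pole in the left half-plane. Proposition \ref{prop:exact} therefore holds on the standard tripod for all $\sigma\notin[0,\infty)$.

Now let $\sigma$ range over a compact subset of $\C\setminus[1,\infty)$. Then $D$ is uniformly bounded, and $\rho_\sigma$ is holomorphic and uniformly bounded in a fixed disc. The case $\sigma=0$ is trivial. By conjugation symmetry we may assume $\sigma=e^{-y}$ with $-\pi\le\im y<0$.

The poles lie at $z^2\in y+2\pi i\mathbb Z$. Rotate $\Gamma_0$ until $\Sigma_0$ passes through $i+\max(\re y,4)$. No pole is crossed. Since $|y|$ is bounded below, the new ray stays at a distance at least $c$ from $y+2\pi i\mathbb Z$, even when $\im y=0$. Thus $|1-\sigma e^{z^2}|\ge c'$ on the new ray, and Lemma \ref{lem:exp} applies uniformly. The same representation shows that $Q_t(\sigma\pm i0)$ exist and are real-analytic on $(0,1)$. This completes the proof of Theorem \ref{thm:all}.

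\section{Expansion at the branch point and along the cut}

As $\sigma\to1$, a pole of $\rho_\sigma$ approaches the vertex of the tripod. We prove Theorem \ref{thm:branch} by extracting this pole with Proposition \ref{prop:sato}.

\subsection{Removing the pole}

Let $|y|<2$, and let $\Gamma$ be the standard tripod or a small rotation of it. We have $\fL_1=\frac1{2\sqrt y}+\phi''(y)$. By \eqref{taylor}, for small $z$ and $y\notin(-2,0]$,
\[
\ell(z)=4\int_0^z\fL_1(\sigma e^{z^2-v^2})\,dv=\log\frac{\sqrt y+z}{\sqrt y-z}+\tilde\ell_y(z),\qquad
\tilde\ell_y(z)=4\int_0^z\phi''(y-z^2+v^2)\,dv .
\]
The classical series $\Li_{-1/2}(e^{-y})=\Gamma(\frac32)\sum_{n\in\mathbb Z}(y+2\pi in)^{-3/2}$ gives
\[
\phi'''(y)=-\frac14\sum_{n\ne0}(y+2\pi in)^{-3/2}.
\]
Hence $\phi''$ continues to the plane slit along $\pm i[2\pi,\infty)$. It is $O(|y|^{1/2})$ at infinity, away from the vertical directions.

For $z\in\Gamma$, the segment from $y$ to $y-z^2$ has direction close to $\pi$ or $\pm\pi/3$, and it stays away from the slits. So $\tilde\ell_y$ is holomorphic in $y$ and is $O(1+|z|^2)$ on $\Gamma$. It is also odd and holomorphic in $|z|^2<2$. Thus $\tilde\rho_y=e^{\tilde\ell_y}$ satisfies the hypotheses of Lemma \ref{lem:exp} uniformly in $y$, and
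\begin{equation}\label{factor}
\rho_\sigma=\tilde\rho_y\,b_{-\sqrt y}.
\end{equation}
By \eqref{Lkpz}, $\partial_y\Psi_0=-\big(\frac1{2\sqrt y}+\phi''\big)^2$. Also $\tilde\ell_y(\sqrt y)=4\int_0^{\sqrt y}\phi''(v^2)dv$. It follows that
\begin{equation}\label{gamma}
\Psi_0=-\tfrac14\log y-\tfrac12\tilde\ell_y(\sqrt y)+\gamma(y),
\end{equation}
where $\gamma$ is a primitive of $-(\phi'')^2$, holomorphic in $|y|<2$.

\subsection{The Airy form}

For small $t$, let $R$ be the matrix \eqref{R} attached to $\tilde\rho_y(\epsilon\,\cdot)$. For $|a|<2\epsilon^{-2}$ put
\[
\hat R(a)=R(a)\,S^0(a)\,e^{\frac12\tilde\ell_y(\epsilon\sqrt a)J}\,S^0(a)^{-1}.
\]
Since $\tilde\ell_y$ is odd, \eqref{jumps} shows that $\hat R$ has no jumps. The density in \eqref{R} is bounded near $0$, because $m=O(|a|^{1/2})$ and the bound on $k$ gives $\bG=O(|a|^{-1/2})$. So $\hat R=O(1+|\log\operatorname{dist}(a,\Sigma)|)$ near $0$. This bound is square integrable, and the singularity at $0$ is removable.

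Consequently
\[
(A,\epsilon B)=\sqrt\pi\,e^{\gamma(y)}\,T[\tilde\rho_y]\,\big(\hat R_{11}(a),\hat R_{12}(a)\big),\qquad a=y/\epsilon^2,
\]
defines holomorphic functions of $y$ in $|y|<2$.

Let $z^2=y$ and $z\in W_j$. Up to sign, $\bu_j$ is the first column of $S^0(a)$ if $z=\sqrt y$, and the second column if $z=-\sqrt y$. In both cases $\hat R\bu_j=e^{\tilde\ell_y(z)/2}R\bu_j$. Proposition \ref{prop:sato} gives
\begin{equation}\label{system}
A\,u_j(a)+\epsilon B\,u_j'(a)=\sqrt\pi\,e^{\gamma(y)+\tilde\ell_y(z)/2}\,e_j(z/\epsilon)\,T[\tilde\rho_y\,b_z].
\end{equation}

Take the standard tripod and $z=-\sqrt y$. Then $j=1$ if $\im\sigma>0$ and $j=2$ if $\im\sigma<0$. In these two cases
\[
u_j=\pm\frac i2U_\pm,\qquad e_j(z/\epsilon)=\pm\frac{i\,\epsilon^{1/2}}{2\sqrt\pi\,y^{1/4}}\,e^{\frac23y^{3/2}/\hbar}.
\]
Insert this in \eqref{system}, and use \eqref{factor}, \eqref{gamma} and Proposition \ref{prop:exact}. The result is \eqref{airyform}.

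It remains to expand $A$ and $B$. Let $|y|=3/2$, with $y$ at a fixed distance from $\Sigma$. Divide \eqref{system} by $e_j(z/\epsilon)$, for both roots $z=\pm\sqrt y$. By the Airy asymptotics, the coefficients of $A$ and $B$ have complete expansions starting with $1$ and $-z$. The right-hand sides have complete expansions by Lemma \ref{lem:exp}. Solving the two equations gives complete expansions of $A$ and $B$ on these arcs.

For such $y$ the two equations are unchanged by a small rotation of $\Gamma$. By the identity theorem, $A$ and $B$ are unchanged too. Two tripods therefore give uniform expansions on the whole circle, and Cauchy's formula extends them to $|y|\le1$. The leading coefficient of $A$ is $\sqrt\pi\,e^{\gamma(y)}\cosh\big(\frac12\tilde\ell_y(\sqrt y)\big)$, which is nonzero at $y=0$. This proves part (a).

\subsection{The discontinuity}

Let $0<y<1$. By \eqref{rho} and \eqref{factor}, $\tilde\rho_y(\sqrt y)=e^{-2D(\sqrt y)}/(4y)=e^{\Psi_0^*-\Psi_0}$. Use $U_+-U_-=2iu_0$ in \eqref{airyform}, and then \eqref{system} with $j=0$ and $z=\sqrt y$. This gives the exact formula
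\begin{equation}\label{exactdisc}
Q_t(\sigma+i0)-Q_t(\sigma-i0)=i\,e^{\fL_{-1}^*/\hbar+\Psi_0^*}\;T\big[\rho_\sigma b_{\sqrt y}^2\big]
\end{equation}
on the standard tripod.

The factor $b_{\sqrt y}^2$ cancels the pole at $\sqrt y$. By \eqref{rho}, $\rho_\sigma b_{\sqrt y}^2$ is holomorphic in $y$ in the half-strip $\re y\ge y_0$, $|\im y|\le1$. For these $y$ it is uniformly bounded on the tripod and on a fixed disc. Both sides of \eqref{exactdisc} are thus real-analytic in $y>0$, so the formula holds for all $y>0$. Lemma \ref{lem:exp} applies uniformly in the half-strip.

Finally, $\rho_\sigma b^2_{\sqrt y}=\tilde\rho_yb_{\sqrt y}$ is \eqref{factor} with the sign of $\sqrt y$ reversed. Its logarithm is therefore \eqref{taylor} with $\fL_i^*$ in place of $\fL_i$. This proves part (b). It also shows that $\Psi_0^*+\log y$ and each $\Psi_r^*$, $r\ge1$, are bounded and holomorphic in the half-strip.

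\section{Short time expansion of the height distribution}

\subsection{Inversion of the Laplace transform}

For real $\sigma_1$, the function
\[
\re\fL_{-1}(\sigma_1+iv)=-\frac1\pi\int_0^\infty\sqrt x\,\log|1-(\sigma_1+iv)e^{-x}|\,dx
\]
is continuous and strictly decreasing in $|v|$.

\begin{lemma}\label{lem:tail}
Fix $v_0>0$. For small $t$, uniformly in $|v|\ge v_0$ and in bounded real $\sigma_1$,
\[
|Q_t(\sigma_1+iv)|\le Cv^{-2}\exp\big(\re\fL_{-1}(\sigma_1+iv_0)/\hbar\big).
\]
\end{lemma}

\begin{proof}
Put $\sigma=\sigma_1+iv$, $\sigma_0=\sigma_1+iv_0$ and $x_i=t^{1/3}\mathbf a_i$. The ratio $|1-\sigma_0e^x|/|1-\sigma e^x|$ is at most $1$, and also at most $(e^{-x}+|\sigma_0|)/|v|$. Use the second bound for $x_1$ and $x_2$, and the first for all other points. By the Cauchy--Schwarz inequality,
\[
|Q_t(\sigma)|^2\le v^{-4}\;\E\big(e^{-x_2}+|\sigma_0|\big)^4\;Q_t[f_{\sigma_0}+f_{\bar\sigma_0}].
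\]
Theorem \ref{thm:all} bounds the last factor by $C\exp(2\re\fL_{-1}(\sigma_0)/\hbar)$. The number of Airy points above $-s$ is distributed as a sum of independent Bernoulli variables, with mean of order $s^{3/2}$. Hence $\mathbb P(\mathbf a_2<-s)\le Ce^{-cs^{3/2}}$, and the expectation is bounded for $t\le1$.
\end{proof}

By \eqref{KPZ} and the lemma, $e^{H(t)}/\sqrt{4\pi t}$ has an integrable characteristic function. So $H(t)$ has a continuous density. With $\kappa=e^H/\sqrt{4\pi}$,
\[
P(H,t)=\frac\kappa{2\pi i\hbar}\int_{i\R}Q_t(\sigma)\,e^{-\kappa\sigma/\hbar}\,d\sigma .
\]
By Theorems \ref{thm:all} and \ref{thm:branch}, $Q_t$ is bounded near $0$ and has continuous boundary values on $(0,e)$. We may therefore move the line to $\re\sigma=\sigma_1<e$. This gives
\[
P(H,t)=\frac\kappa{2\pi\hbar}\,(I_{\rm line}+I_{\rm cut}),
\]
where
\[
I_{\rm line}=\int_\R Q_t(\sigma_1+iv)\,e^{-\kappa(\sigma_1+iv)/\hbar}dv,\qquad
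I_{\rm cut}=\int_0^{\max(\sigma_1,0)}\frac{Q_t(\sigma+i0)-Q_t(\sigma-i0)}i\,e^{-\kappa\sigma/\hbar}d\sigma .
\]
The phases of these two integrals are
\[
F(\sigma)=\fL_{-1}(\sigma)-\kappa\sigma,\qquad F^*(y)=F(e^{-y})-\tfrac43y^{3/2}.
\]

We record two facts. First, for fixed $\sigma_1<e$ with $\sigma_1\ne1$, uniformly in $\kappa$,
\begin{equation}\label{line}
I_{\rm line}=O\big(e^{\re F(\sigma_1)/\hbar}\big).
\end{equation}
Indeed, $|Q_t|\le C|e^{\fL_{-1}/\hbar}|$ for small $|v|$, by \eqref{main} if $\sigma_1<1$ and by \eqref{airyform} if $\sigma_1>1$. Lemma \ref{lem:tail} covers the rest of the line.

Second, comparison of a series with an integral gives $\Li_{1/2}(e^{-y})\le\sqrt{\pi/y}$. Therefore, for $y>0$,
\begin{equation}\label{concave}
(F^*)''(y)=\fL_1-y^{-1/2}-\kappa e^{-y}<0,\qquad (F^*)'(0^+)=\kappa-\kappa_c,\qquad \kappa_c=\frac{\zeta(3/2)}{\sqrt{4\pi}} .
\end{equation}

\subsection{Heights below $H_c$}

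Let $H$ range over a compact subset of $(-\infty,H_c)$. The function $\fL_{-1}'(\sigma)=\frac1\pi\int_0^\infty\sqrt x\,(e^x-\sigma)^{-1}dx$ increases from $0$ to $\kappa_c$ on $(-\infty,1)$, and its derivative is positive. Choose $\sigma_1$ with $F'(\sigma_1)=0$, that is, $\kappa=\fL_0/\sigma_1$.

If $\sigma_1=e^{-y_1}>0$, then $F^*$ is decreasing by \eqref{concave}. So \eqref{disc} gives
\[
I_{\rm cut}=O\Big(e^{(F(\sigma_1)-\frac43y_1^{3/2})/\hbar}\Big).
\]
This is negligible, because $y_1$ is bounded below. By Lemma \ref{lem:tail}, the part $|v|\ge v_0$ of $I_{\rm line}$ is negligible too.

On $|v|\le v_0$, the expansion \eqref{main} holds with the same holomorphic coefficients on both sides of the real axis. Laplace's method applies, with $F''(\sigma_1)=(\fL_1-\fL_0)/\sigma_1^2>0$. It gives the expansion of Theorem \ref{thm:P} with coefficients analytic in $H<H_c$, and the first two are \eqref{param}.

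\subsection{Heights above $H_c$}

Let $\kappa\ge\kappa_1>\kappa_c$. By \eqref{concave}, $F^*$ has a unique maximum at some $y_*>0$, and $y_*$ increases with $\kappa$. At that point
\[
\kappa e^{-y_*}=\fL_0^*,\qquad F^*=\fL_{-1}^*-\fL_0^*,\qquad (F^*)''=\fL_1^*-\fL_0^* .
\]
For $\kappa=\kappa_1$ we have $F^*(y_*)>F^*(0)=F(1)$. So we can fix a small $y_0\in(0,y_*)$ with $F^*(y_*)>F(e^{-y_0})$. The derivative of this gap in $\kappa$ is $e^{-y_0}-e^{-y_*}\ge c>0$. The gap is therefore at least $c'\kappa$ for all $\kappa\ge\kappa_1$.

Take $\sigma_1=e^{-y_0}$. By \eqref{line} and \eqref{disc},
\[
I_{\rm line}=O\big(e^{(F^*(y_*)-c'\kappa)/\hbar}\big),\qquad
I_{\rm cut}=\int_{y_0}^\infty\exp\Big(\frac{F^*(y)}\hbar-y+\sum_{r<N}\Psi_r^*\hbar^r+O(\hbar^N)\Big)dy .
\]
For bounded $\kappa$, Laplace's method gives the expansion with analytic coefficients, and the starred form of \eqref{param}.

To see that it is uniform as $\kappa\to\infty$, put $y=y_*+v$ and use $\sqrt{y_*}/\hbar$ as the large parameter. The rescaled phases $y_*^{-1/2}\big(F^*(y_*+v)-F^*(y_*)\big)$ are concave. They converge to $2(1-v-e^{-v})$ on a complex neighbourhood of $0$. Outside a fixed interval around $0$ they are thus at most $-c|v|$.

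Divide the amplitude by $e^{-y_*}/y_*$. Its coefficients are then uniformly bounded and holomorphic near $v=0$, and the leading one is bounded below there. On the whole range it is $O(e^{2|v|})$. Laplace's method is therefore uniform, with bounded relative coefficients. The main term is at least $c\,\hbar^{1/2}\kappa^{-C}e^{F^*(y_*)/\hbar}$, so $I_{\rm line}$ remains negligible.

\subsection{Heights near $H_c$}

Put $\psi(y)=\phi(y)-\kappa e^{-y}$. We first choose the contours at $\kappa=\kappa_c$, where
\[
\psi'(0)=0,\qquad \psi''(0)=\frac{\zeta(1/2)-\zeta(3/2)}{\sqrt{4\pi}}<0 .
\]
Fix $0<r<1/2$ such that $\psi''<0$ on $[-r,r]$, and take $\sigma_1=e^r$. Call a term \emph{negligible} if it is $O(e^{(\psi(0)-c)/\hbar})$ for some $c>0$.

Since $\re F(e^r)=\psi(-r)<\psi(0)$, the integral $I_{\rm line}$ is negligible. So is the part $y\ge r$ of $I_{\rm cut}$, because $F^*=\psi-\frac23y^{3/2}$ is decreasing there. By \eqref{airyform} and the contour integral for $\Ai$, the rest of $I_{\rm cut}$ equals
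\begin{equation}\label{double}
\frac1{\pi i\sqrt\hbar}\int_{\mathcal C}ds\;e^{s^3/(3\hbar)}\int_{-r}^re^{(\psi(y)-sy)/\hbar}\,e^{-y}\,(A-sB)\,dy .
\end{equation}
Here $\mathcal C$ consists of $[-i,i]$ and the rays $\pm i+e^{\pm i\pi/3}\R_+$, oriented upwards. On $\mathcal C$ we have $\re s\ge0$ and $\re s^3/3\le-\re s$.

For any fixed $\delta>0$, the part $|\im s|\ge\delta$ is negligible. To see this for $\im s\ge\delta$, move the $y$-contour to the polygon with vertices $-r$, $-r-i\vartheta$, $r-i\vartheta$, $r$. Since $\psi$ is real on the real axis,
\[
\re\Big(\frac{s^3}3-sy+\psi(y)\Big)\le-(1-r)\re s-\delta|\im y|+\psi(\re y)+C\vartheta^2 .
\]
For small $\vartheta$, this is at most $\psi(0)-c-\frac12\re s$ on all three sides. The case $\im s\le-\delta$ is symmetric.

Now choose $\delta$ small. For complex $|s|\le2\delta$, Laplace's method evaluates the inner integral as $\hbar^{1/2}e^{\hat\psi(s)/\hbar}$ times a complete expansion. Here $\hat\psi(s)$ is the critical value of $\psi(y)-sy$, so
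\[
\frac{s^3}3+\hat\psi(s)=\psi(0)+\frac{s^2}{2|\psi''(0)|}+O(s^3).
\]
Laplace's method therefore applies a second time, on $[-i\delta,i\delta]$. The leading coefficient is nonzero, because that of $A$ is nonzero at $0$.

All the inequalities that make a term negligible are strict, so they persist for $\kappa$ close to $\kappa_c$. Both applications of Laplace's method are stable under this perturbation. On a neighbourhood of $H_c$ we thus obtain, uniformly,
\[
P(H,t)\sim\hbar^{-1/2}e^{-\tilde\Phi(H)/\hbar}\sum_{j\ge0}p_j(H)\,\hbar^j ,
\]
with $\tilde\Phi$ and the $p_j$ analytic and $p_0\ne0$. By uniqueness of asymptotic expansions, this agrees on either side of $H_c$ with the expansions found above. Hence $\Phi$ and all the $\Phi_j$ are analytic across $H_c$. The three ranges cover $[-M,\infty)$, and Theorem \ref{thm:P} is proved.

\section{Conclusions}

The series of \cite{KLP} is asymptotic to $Q_t(\sigma)$ to all orders. Its continuation to the second sheet is asymptotic to the discontinuity of $Q_t$, and Airy functions join the two at $\sigma=1$. Below $H_c$ the density comes from a saddle on a vertical line, and above $H_c$ from a saddle on the cut. Near $H_c$ both are the same nondegenerate saddle of the double integral \eqref{double}, which explains why no coefficient is singular there. We have not treated uniformity as $H\to-\infty$, nor the Brownian initial condition also considered in \cite{KLP}.

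\appendix

\section{Proof of the two exact identities}\label{app:id}

We write $\Delta g=g_+-g_-$ for the jump of a function $g$.

\subsection{A variational formula}

\begin{lemma}\label{lem:var}
Let $\rho$ be smooth on each ray and bounded with all its derivatives, with $\rho(0)=1$ and $\cT[\rho]\ne0$. Let $S=(\bs_1,\bs_2)$ be holomorphic off $\Sigma\cup\R_-$ and smooth up to this contour away from $0$. Assume that $S$ has the jumps \eqref{jumps}, that $\det S=i/2\pi$, and that $S(S^0)^{-1}$ is bounded. Then $\Theta=[\bs_1',\bs_2]=[\bs_2',\bs_1]$ satisfies
\[
\Theta_+=-\Theta_-\ \text{ on }\R_-,\qquad \Theta=-\frac i{2\pi}\sqrt a+O(|a|^{-1})\ \text{ as }a\to\infty .
\]
Under a variation $\delta\rho=\nu\rho$ with $\nu$ odd, $\ \delta\log\cT=\int_\Sigma\nu(\sqrt a)\,\Delta\Theta\,da$.
\end{lemma}

\begin{proof}
The matrix $\tilde R=S(S^0)^{-1}$ has the jump \eqref{IIKS} on $\Sigma$ and no other jump. Apply Cauchy's formula on a large disc. Since $\tilde R$ is bounded, the contribution of the circle tends to a constant matrix $R_\infty$, so
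\[
\tilde R(a)=R_\infty-\int_\Sigma\frac{(\tilde R\bu)(b)\,[\bu(b),\,\cdot\,]}{b-a}\,m(b)\,db,\qquad \det R_\infty=1 .
\]
Applying both sides to $\bu(a)$ gives $(1+Km)\tilde R\bu=R_\infty\bu$. Hence $\tilde R\bu=R_\infty\bG$. This vector equals $\bs_1$ on $\Sigma_0$ and $\pm\bs_2$ on the other two rays. By \eqref{jumps},
\begin{equation}\label{dTheta}
\Delta\Theta=\rho\,[\bs_1',\bs_1]\ \text{ on }\Sigma_0,\qquad \Delta\Theta=-\rho\,[\bs_2',\bs_2]\ \text{ on }\Sigma_1\cup\Sigma_2,
\end{equation}
and $\Theta_+=-\Theta_-$ on $\R_-$. The variational formula now follows from \eqref{IIKS}, since $\xi=-\sqrt a$ on $\Sigma_1\cup\Sigma_2$.

The vector $\tilde R\bu_j$ is holomorphic across $\Sigma_j$ and is $O(e^{-c|a|^{3/2}})$ in a sector around it. The density above therefore decays rapidly with its derivatives, and $\tilde R'=O(|a|^{-2})$ uniformly. By \eqref{S0} and the Airy equation,
\[
\Theta=S^0_{21}S^0_{22}-aS^0_{11}S^0_{12}+O(|a|^{-3/2})=-\frac i{2\pi}\sqrt a+O(|a|^{-1}).\qedhere
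\]
\end{proof}

\subsection{Proof of Proposition \ref{prop:exact}}

Replacing $f$ by $f(t^{1/3}\cdot)$ reduces the claim to $t=1$. Multiplying $f$ by a smooth cutoff far to the right does not change $\fL_{-1}$, $\Psi_0$ or $D$. Both determinants converge as the cutoff is removed, by dominated convergence. So we may assume that $f(x)=0$ for large $x$.

Replace $f$ by $\beta f$. Both sides are entire in $\beta$ and equal $1$ at $\beta=0$. It suffices to compare their logarithmic derivatives for small $\beta$. A dot denotes $\partial_\beta$.

\medskip\noindent\emph{Step 1: construction of $S$.}
We use the usual opening of lenses and a Szeg\H o function; compare \cite{Deift,CC}. Put $w=e^f$ and $d(a)=D(\sqrt a)$. Since $\hat f$ is an even Schwartz function, $d_++d_-=f$ on $\R_-$. Integration by parts gives, uniformly,
\begin{equation}\label{dinf}
d=\hat f(0)\,a^{-1/2}+\hat f''(0)\,a^{-3/2}+O(|a|^{-5/2}),\qquad \hat f''(0)=-\tfrac12\fL_{-1}.
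\end{equation}
Let $Y$ and $\bG$ be the matrix and vector \eqref{R} for the contour $\R$ and $m=w-1$. Put $X=Y\cdot(\bu_0,-\bu_2)$ in the upper half-plane and $X=Y\cdot(\bu_0,\bu_1)$ in the lower one. Then $X_+=X_-(I+wE_{12})$ on $\R$, and the first column of $X$ there is $\bG$.

The upper lens is the sector between $\Sigma_2$ and $\R_-$, and the lower lens is the sector between $\R_-$ and $\Sigma_1$. Let $L=I\mp w^{-1}E_{21}$ in the upper and lower lens respectively, and $L=I$ elsewhere. Define
\[
S=XL\,e^{dJ}.
\]
Direct multiplication, using \eqref{D} and $d_++d_-=f$, gives the jumps \eqref{jumps} with $\rho=e^\ell$.

We have $S(S^0)^{-1}=Y\,S^0\tilde Le^{dJ}(S^0)^{-1}$, where $\tilde L=I\mp(w^{-1}-1)E_{21}$ in the lenses and $\tilde L=I$ elsewhere. By \eqref{S0}, $S^0J(S^0)^{-1}=O(|a|^{1/2})$ at infinity, and $S^0E_{21}(S^0)^{-1}=O(|a|^{1/2})$ in the lenses. Also $d=O(|a|^{-1/2})$, and $w^{-1}-1$ decays exponentially in the lenses. So $S(S^0)^{-1}$ is bounded. Lemma \ref{lem:var} gives
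\begin{equation}\label{dT}
\partial_\beta\log\cT=\int_\Sigma(\dot f-2\dot d\,)\,\Delta\Theta\,da .
\end{equation}
The definition of $S$ also shows that $\Theta=O(|a|^{-1/2})$ at $0$.

\medskip\noindent\emph{Step 2: the determinant on the line.}
By \eqref{IIKS}, $\partial_\beta\log Q=\int_\R\dot f\,w\,[\bG',\bG]\,da$. On $\R_+$ we have $\bs_1=e^d\bG$, so $w[\bG',\bG]=\Delta\Theta$. On $\R_-$ we have
\[
e^{f/2}\bG=e^{-\Delta d/2}\,\bs_{1+}+e^{\Delta d/2}\,\bs_{2+},\qquad \bs_{1+}=-\bs_{2-}.
\]
Expanding the bracket gives
\[
w[\bG',\bG]=h_++h_-+\Delta\Theta-\frac i{2\pi}(\Delta d)',\qquad h=e^{2d-f}[\bs_2',\bs_2].
\]
The function $h$ is holomorphic and polynomially bounded in each lens, where $\dot f$ decays exponentially. By \eqref{dTheta}, $h=-\Delta\Theta$ on $\Sigma_1\cup\Sigma_2$. Rotating the two integrals onto these outward rays gives
\[
\int_{\R_-}\dot f\,(h_++h_-)\,da=\int_{\Sigma_1\cup\Sigma_2}\dot f\,\Delta\Theta\,da .
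\]
On $\R_-$ we also have $\dot f\,\Delta\Theta=\Delta(2\dot d\,\Theta)$. Subtracting \eqref{dT}, we obtain
\[
\partial_\beta\log\frac Q\cT=\int_{\Sigma\cup\R_-}\Delta(2\dot d\,\Theta)\,da-\frac i{2\pi}\int_{\R_-}\dot f\,(\Delta d)'\,da .
\]

\medskip\noindent\emph{Step 3: evaluation.}
By Cauchy's theorem, the first integral is minus the integral of $2\dot d\,\Theta$ over a large circle, in the limit. By \eqref{dinf} and Lemma \ref{lem:var}, it equals $-2\partial_\beta\hat f''(0)=\partial_\beta\fL_{-1}$.

For $p>0$ we have $\Delta d(-p^2)=-2i\int_0^\infty\sin(vp)\hat f(v)\,dv$. The second term, with its prefactor, is therefore
\[
\frac1\pi\int_0^\infty dp\,\dot f(-p^2)\int_0^\infty v\cos(vp)\hat f(v)\,dv=\int_0^\infty v\,\hat f\,\partial_\beta\hat f\,dv=\partial_\beta\Psi_0 .
\]
This proves the proposition. \qed

\subsection{Proof of Proposition \ref{prop:sato}}

The symmetry $\xi\to\omega\xi$ reduces the claim to $j=0$. Both sides are holomorphic in $\lambda\in W_0$ and continuous in $\mu$. So we may assume that $\rho-1$ is smooth with compact support away from $0$, and that $\lambda$ is large and lies on a ray in $V_0\setminus\Gamma_0$.

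Let $S=RS^0$. As $\lambda\to\infty$, we have $\cT[\rho b_\lambda]\to\cT[\rho]\ne0$ and $S_{11}(\lambda^2)/e_0(\lambda)\to1$. It thus suffices to compare logarithmic derivatives in $\lambda$. Put $v=S_{21}(\lambda^2)/S_{11}(\lambda^2)$ and
\[
\tilde S=\begin{pmatrix}-v&1\\a-\lambda^2&0\end{pmatrix}S\,\Lambda,\qquad
\Lambda=\diag\Big(\frac1{\lambda-\sqrt a},\frac1{\lambda+\sqrt a}\Big).
\]
This matrix has determinant $i/2\pi$ and satisfies \eqref{jumps} for $\rho b_\lambda$. By the choice of $v$ it is regular at $a=\lambda^2$.

At infinity, the first factor is $aE_{21}+O(1)$, and \eqref{S0} gives $S^0\Lambda(S^0)^{-1}=E_{21}+O(1/a)$. Since $R=I+O(1/a)$ and $E_{21}^2=0$, the product $\tilde S(S^0)^{-1}$ is bounded. Lemma \ref{lem:var} therefore applies to $\tilde S$.

The corresponding function $\sqrt a\,\tilde\Theta$ has no jump on $\R_-$ and is bounded at $0$. The residues at $\lambda^2$ and at infinity give
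\[
\partial_\lambda\log\cT[\rho b_\lambda]=\int_\Sigma\frac{2\sqrt a}{\lambda^2-a}\,\Delta\tilde\Theta\,da=-4\pi i\lambda\,\tilde\Theta(\lambda^2)+2\lambda^2 .
\]
At $a=\lambda^2$ we have $\tilde S_{22}=0$, so $\tilde\Theta=\frac i{2\pi}\tilde S_{21}'/\tilde S_{21}$ there. Moreover $\tilde S_{21}=-(\lambda+\sqrt a)S_{11}$. Hence
\[
\partial_\lambda\log\cT[\rho b_\lambda]=\frac1{2\lambda}+\partial_\lambda\log S_{11}(\lambda^2)+2\lambda^2=\partial_\lambda\log\frac{S_{11}(\lambda^2)}{e_0(\lambda)} .
\]
Since $S_{11}=(R\bu_0)_1$, the proposition follows. \qed

\section{Failure of integrality}\label{app:int}

For $n\ge1$ let $X=x_1+\dots+x_n$ and $G_q=X^2\mathcal F_q(x_1,\dots,x_n)$. By the string equation, the coefficients of $G_q$ are the numbers $\langle\tau_0^2\tau_{d_1}\cdots\tau_{d_n}\rangle_q$. Call $m=2q+n-1$ the \emph{weight} of $G_q$. The only polynomial of weight $0$ is $G_0(x_1)=1$.

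For $m\ge1$, the KdV equation of the Witten--Kontsevich theorem \cite{Wi,Ko}, combined with the string and dilaton equations, gives the following recursion (compare \cite{LX}):
\begin{equation}\label{rec}
m\sum_{\mathbf d}\langle\tau_0\tau_{d_1}\cdots\tau_{d_n}\rangle_q\prod_jx_j^{d_j}=\frac{m\,G_q}X
=\frac{X^2}{12}G_{q-1}+\frac12\sum G_{q'}(x_{I'})\,G_{q''}(x_{I''}).
\end{equation}
The last sum runs over $q'+q''=q$ and over ordered splittings of $\{1,\dots,n\}$ into nonempty sets $I',I''$. We also use Dijkgraaf's two-point formula \cite[(2.13)]{Ok}:
\[
\sum_qG_q(x_1,x_2)=X\,e^{(x_1^3+x_2^3)/24}\sum_{k\ge0}\frac{k!}{(2k+1)!}\Big(\frac{x_1x_2X}2\Big)^k .
\]

Fix a prime $p=2h+1\ge5$. In \eqref{rec}, the term $G_{q-1}$ has weight $m-2$, and the two weights in each product add up to $m-1$. By induction, $m!\,G_q$ has $p$-integral coefficients. In the two-point formula for $q=h$, only the term $k=h$ has $p$ in its denominator. So
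\[
p\,G_h(x_1,x_2)\equiv\alpha\,(x_1x_2)^h(x_1+x_2)^{h+1}\pmod p,\qquad \alpha\not\equiv0 .
\]

Now take $n=4$ and $q=2h$, so that $m=2p+1\equiv1$. Multiply \eqref{rec} by $p^2$ and reduce modulo $p$. The term $G_{q-1}$ has weight $2p-1$ and drops out. So do all products except those with weights $(0,2p)$, $(2p,0)$ and $(p,p)$.

The products of the first two types do not involve one of the four variables. A factor of weight $p$ has an even number of variables, so it has two variables and genus $h$. On monomials divisible by $x_1x_2x_3x_4$, the right-hand side is therefore congruent to
\[
\alpha^2(x_1x_2x_3x_4)^h\sum_{\{ij\,|\,kl\}}(x_i+x_j)^{h+1}(x_k+x_l)^{h+1},
\]
where the sum is over the three pairings. Extract the coefficient of $(x_1x_2)^{2h}(x_3x_4)^{h+1}$. The pairing $\{12|34\}$ contributes nothing because $h\ge2$, and each of the other two contributes $(h+1)^2$. Thus
\[
p^2\,\big\langle\tau_0\,\tau_{p-1}^2\,\tau_{h+1}^2\big\rangle_{p-1}\equiv2\alpha^2(h+1)^2\not\equiv0\pmod p .
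\]
The prefactor $4^q(2q+1)!\prod n_j!$ in Theorem \ref{thm:conj} contains exactly one factor $p$, because $2q+1=2p-1$ and all $n_j<p$. The coefficient has $p$-adic valuation $-1$, which completes the proof of Theorem \ref{thm:conj}. \qed

\end{document}
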